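# Relative Entropy and Mismatched Estimation in Non-Gaussian Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*—In standard Gaussian noise, Verdú's formula equates $D(P\|Q)$ with half the integral, over signal-to-noise ratio (SNR), of the excess mean-square error caused by using the prior $Q$ in place of $P$. We ask whether relative entropy still bounds this quantity, up to a constant, in other additive noise with independent identically distributed components of finite variance. Let $C_n$ be the best constant for priors on $\mathbb R^n$. For Gaussian noise, $C_n$ is the noise variance. We show that for every other noise distribution it is infinite or grows at least linearly in $n$. For Gaussian noise plus independent bounded interference, $C_n=O(n\log\log n)$, and an explicit example attains that order. If the characteristic function of the noise has a simple real zero, a relative entropy of at most $\log n+O(1)$ can produce an integrated excess error of order $n$. In contrast, weak bounded interference changes the matched formula for entropy only by a dimension-free factor.**

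***Index Terms*—Characterizations of the Gaussian distribution, minimum mean-square error (MMSE) estimation, mismatched estimation, non-Gaussian noise, relative entropy.**

## I. Introduction

The cost of estimating with the wrong prior was tied to relative entropy by Verdú [1]. Suppose that $X\in\mathbb R^n$ has distribution $P$, that $N$ is independent noise, and that the estimator computes the conditional mean as though $X$ had distribution $Q$. Write

$$\mathsf{mse}_Q(\gamma)=\mathsf E\big[\|X-\mathsf E_Q[X\,|\,\sqrt\gamma X+N]\|^2\big],\qquad \mathsf{mmse}(\gamma)=\mathsf{mse}_P(\gamma) \tag{1}$$

and

$$A(P\|Q)=\frac12\int_0^\infty \big(\mathsf{mse}_Q(\gamma)-\mathsf{mmse}(\gamma)\big)\,\mathrm d\gamma. \tag{2}$$

If $N$ is standard Gaussian and the priors have finite second moments, then in every dimension [1, Th. 1 and Sec. IV]

$$A(P\|Q)=D(P\|Q) \tag{3}$$

with information measured in nats. A consequence is the earlier formula of Guo, Shamai, and Verdú [2] for a discrete $X$:

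$$H(X)=\frac12\int_0^\infty\mathsf{mmse}(\gamma)\,\mathrm d\gamma. \tag{4}$$

Extensions of (3) have kept the equality by adapting the loss to the channel. This has been done for Poisson channels [3], Lévy channels [4], and semimartingale channels [5]; see also the conservation laws in [6]. For additive non-Gaussian noise, the known expressions for derivatives of mutual information [7] and relative entropy [8], [9] involve score functions as well as, or instead of, conditional means of the input. They do not bound (2).

Here we keep the squared error and give up the equality. Does $D(P\|Q)$ still limit the cost of mismatch, within a factor that depends only on the noise distribution? We have not found this question in the literature. One might expect a positive answer for nearly Gaussian noise, because (4) is stable in exactly that sense. It turns out that among noises with independent identically distributed (i.i.d.) components of finite variance, the answer is positive only for the Gaussian.

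Section II states the results, and Section III proves the main one. Section IV gives an upper bound for Gaussian noise plus bounded interference. Section V treats noise whose characteristic function has real zeros. Section VI establishes the stability of (4).

## II. A Dichotomy

Throughout, the components of $N$ are i.i.d. with finite variance and characteristic function $\varphi$. No density is assumed, and constants count as Gaussian. Define

$$C_n=\sup\frac{A(P\|Q)}{D(P\|Q)}\in[0,\infty] \tag{5}$$

where the supremum is over distributions on $\mathbb R^n$ with finite second moments and $0<D(P\|Q)<\infty$. Since $P\ll Q$, the estimator in (1) is defined almost surely.

*Theorem 1:* If the noise is Gaussian, then $C_n=\operatorname{var}(N_1)$ for all $n$. Otherwise,

$$\liminf_{n\to\infty}\frac{C_n}{n}>0. \tag{6}$$

The exponent of $n$ in (6) cannot be increased.

*Theorem 2:* Let $N_1=G+W$, where $G$ is standard Gaussian, $W$ is independent of $G$, and $|W|\le b$. Then

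$$C_n\le 2+2nb^2\log\big(1+1024\,b^2\lceil 2\log 6n\rceil^3\big)=O(n\log\log n). \tag{7}$$

Theorem 1 concerns only the ratio in (5), and its proof may produce priors that are extremely close to each other. Under an additional assumption, the excess error itself is large.

*Theorem 3:* Suppose that $\varphi(\omega_0)=0$ and $\varphi'(\omega_0)\ne0$ for some $\omega_0>0$.

a) There are $c>0$ and $0<\gamma_1<\gamma_2$ such that, for every large $n$, some $P$ uniform on a cube in $\mathbb R^n$ (of side depending on $n$) and some $Q$ on that cube satisfy

$$D(P\|Q)\le\log n+O(1),\qquad \int_{\gamma_1}^{\gamma_2}\big(\mathsf{mse}_Q(\gamma)-\mathsf{mmse}(\gamma)\big)\mathrm d\gamma\ge cn. \tag{8}$$

b) Suppose also that $\varphi$ has finitely many real zeros, all simple, and that $|\varphi(\omega)|\ge e^{-a\omega^2}$ for some $a$ and all large $\omega$. Then $C_n\ge c\,n\log\log n$ for some $c>0$ and all large $n$.

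Part a) covers Gaussian noise plus uniform or equiprobable binary interference. For such noise, a vanishing relative entropy per component is compatible with a nonvanishing excess error per component over a band of SNRs. In Gaussian noise, (3) rules this out.

For an example of part b), let $W$ be $0$ with probability $1/6$ and uniform on $[-b,b]$ otherwise. Then $G+W$ has

$$\varphi(\omega)=e^{-\omega^2/2}\,\frac{t+5\sin t}{6t},\qquad t=b\omega. \tag{9}$$

The numerator is negative at $t=3\pi/2$ and positive for $t>5$. A multiple zero would require $\cos t=-1/5$ and $t^2=24$, whereas $\cos\sqrt{24}>0$. Hence, for every $b>0$, this noise has $C_n$ of exact order $n\log\log n$.

The matched formula behaves differently.

*Theorem 4:* For the noise of Theorem 2 with $b<1$, every $n$, and every $X$ with finitely many values in $\mathbb R^n$,

$$H(X)\le\frac12\int_0^\infty\mathsf{mmse}(\gamma)\,\mathrm d\gamma\le\frac{H(X)}{1-b^2}. \tag{10}$$

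## III. Proof of the Dichotomy

We will construct two hypotheses whose posterior odds stay of order one over a band of SNRs, while their conditional means stay a distance of order $\sqrt n$ apart. Misjudging their prior odds is then expensive throughout the band.

Put $\sigma=\gamma^{-1/2}$, take $Y=X+\sigma N$ as the observation, and let $v_P(y)=\mathsf E_P[N\,|\,Y=y]$. By the orthogonality principle, as in [1, Lemma 2],

$$A(P\|Q)=\int_0^\infty\mathsf E\big[\|v_P(Y)-v_Q(Y)\|^2\big]\frac{\mathrm d\sigma}{\sigma}. \tag{11}$$

A *weight* is a continuous, strictly positive function on $\mathbb R^n$ that is periodic in each coordinate. Weights used together share a period, and $\langle\cdot\rangle$ denotes the mean over a period. Define

$$T_\sigma F(y)=\mathsf E[F(y-\sigma N)],\qquad v_F(y)=\frac{\mathsf E[N\,F(y-\sigma N)]}{T_\sigma F(y)}. \tag{12}$$

In scalar statements, $N$ stands for $N_1$. We need four lemmas, which are proved at the end of the section.

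*Lemma 1:* If $C_1<\infty$ and the noise is not Gaussian, then $\mathsf E[e^{aN^2}]<\infty$ for some $a>0$, and $\varphi$ is an entire function with at least one complex zero.

For a trigonometric polynomial $u(x)=\sum_s a_se^{\mathrm isx}$, let

$$g_\sigma(y)=\sum_s\frac{a_se^{\mathrm isy}}{\varphi(\sigma s)} \tag{13}$$

whenever the denominators are nonzero. This is an unbiased estimator of $u$, that is, $\mathsf E[g_\sigma(x+\sigma N)]=u(x)$. The next lemma shows that its second moment can decrease as the noise grows. (That a smaller noise scale need not give a more informative experiment is classical [10].)

*Lemma 2:* Under the conclusion of Lemma 1, there are trigonometric polynomials $u_0,u_1,p$ with rational frequencies, with $p>0$ and $\langle p\rangle=1$, such that the estimators $g_{j,\sigma}$ of $u_j$ are defined near $\sigma=1$ and $V_j(\sigma)=\langle|g_{j,\sigma}|^2\,T_\sigma p\rangle$ satisfies

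$$V_0'>0>V_1',\qquad V_0''<0,\qquad V_1''<0 \tag{14}$$

at $\sigma=1$.

*Lemma 3:* Let $F$ and finitely many $R_a$ be weights on $\mathbb R^n$, with $\langle F\rangle=1$. Put $z_a=\sqrt{T_\sigma R_a/T_\sigma F}$ and

$$\Psi(\sigma)=\Big\langle T_\sigma F\;e^{-\sum_az_a}\sum_az_a\|v_{R_a}-v_F\|^2\Big\rangle. \tag{15}$$

Then

$$C_n\ge\frac1{32}\int_0^\infty\Psi(\sigma)\frac{\mathrm d\sigma}{\sigma}. \tag{16}$$

We apply Lemma 3 to products. Given scalar weights $p$ and $r_{\tau,l}$, with $\langle p\rangle=1$ and with $\tau$ and $l$ ranging over finite sets, take

$$F(x)=\prod_{i=1}^np(x_i),\qquad R_a(x)=\prod_{i=1}^nr_{\tau,l_i}(x_i),\qquad a=(\tau,l_1,\dots,l_n). \tag{17}$$

For a fixed $\sigma$, write $\mathsf M[h]=\langle h\,T_\sigma p\rangle$ and

$$\zeta_\tau=\sum_l\sqrt{\frac{T_\sigma r_{\tau,l}}{T_\sigma p}},\qquad e_\tau=\frac1{\zeta_\tau}\sum_l\sqrt{\frac{T_\sigma r_{\tau,l}}{T_\sigma p}}\,(v_{r_{\tau,l}}-v_p)^2. \tag{18}$$

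*Lemma 4:* Let $K\ge1$ and $n\ge16K^4$. Suppose that

$$\sum_\tau\mathsf M[\zeta_\tau]^n\le K \tag{19}$$

and that at least one $\tau$ satisfies

$$|\zeta_\tau-1|\le\frac K{\sqrt n},\qquad \mathsf M[\zeta_\tau]\ge1-\frac Kn,\qquad e_\tau\le K,\qquad \mathsf M[e_\tau]\ge\frac1K. \tag{20}$$

Then $\Psi(\sigma)\ge c_Kn$, where $c_K>0$ depends only on $K$.

*Proof (Theorem 1):* The Gaussian case follows from (3) by scaling. Appending zero components to $X$ shows that $C_n\ge C_1$. So we may assume that the noise is non-Gaussian and $C_1<\infty$, and take $u_0,u_1,p$ from Lemma 2.

For $j\in\{0,1\}$ and $k\in\{0,1,2,3\}$, set

$$h_{\tau jk}=\operatorname{Re}(\mathrm i^kg_{j,\tau}),\qquad \rho_{\tau jk}=T_\tau^{-1}\big[(1+\epsilon h_{\tau jk})^2\,T_\tau p\big]. \tag{21}$$

The bracket is a real trigonometric polynomial whose frequencies lie in a fixed finite set. The operator $T_\tau$ multiplies $e^{\mathrm isx}$ by $\varphi(-\tau s)$, and the zeros of $\varphi$ are isolated. We can therefore choose a compact interval $J$ of positive length, near $1$, on which the inverse in (21) exists and (14) holds.

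For small $\epsilon>0$, both $\rho_{\tau jk}$ and $1+\epsilon h_{\tau jk}$ are positive for all $\tau\in J$. Define

$$\eta_{\tau j}=\frac14\sum_k\sqrt{\frac{T_\sigma\rho_{\tau jk}}{T_\sigma p}},\qquad B_j(\tau,\sigma)=\langle\eta_{\tau j}\,T_\sigma p\rangle. \tag{22}$$

These functions are smooth in all their arguments. Since $\sum_kh_{\tau jk}=0$,

$$\eta_{\tau j}\equiv1\qquad\text{when }\sigma=\tau. \tag{23}$$

Next we find how $B_j$ varies with $\sigma$. Suppressing $j$ and $k$, write $\rho_\tau=p+2\epsilon\alpha+\epsilon^2\beta$, where $T_\tau\alpha=h_\tau T_\tau p$ and $T_\tau\beta=h_\tau^2T_\tau p$. Expanding the square root gives

$$B_j=1+\frac{\epsilon^2}8\sum_k\Big[\langle\beta\rangle-\Big\langle\frac{(T_\sigma\alpha)^2}{T_\sigma p}\Big\rangle\Big]+O(\epsilon^3). \tag{24}$$

The remainder and its first two $\sigma$-derivatives are $O(\epsilon^3)$ uniformly on $J\times J$.

By unbiasedness, $\langle h_\sigma T_\sigma\alpha\rangle=\langle\alpha\operatorname{Re}(\mathrm i^ku_j)\rangle$ does not depend on $\sigma$. Setting $\sigma=\tau$ shows that it equals $\langle h_\tau^2T_\tau p\rangle=\langle\beta\rangle$. The bracket in (24) is therefore

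$$\langle h_\sigma^2T_\sigma p\rangle-\langle h_\tau^2T_\tau p\rangle-\Big\langle\frac{(T_\sigma\alpha-h_\sigma T_\sigma p)^2}{T_\sigma p}\Big\rangle. \tag{25}$$

Using $\sum_kh_{\sigma jk}^2=2|g_{j,\sigma}|^2$, we obtain

$$B_j=1+\frac{\epsilon^2}4\big[V_j(\sigma)-V_j(\tau)-E_j(\tau,\sigma)\big]+O(\epsilon^3) \tag{26}$$

where $E_j\ge0$ and $E_j(\tau,\tau)=0$. Thus $\partial_\sigma E_j=0$ and $\partial_\sigma^2E_j\ge0$ at $\sigma=\tau$. In view of (14), we can fix $\epsilon$ and then shrink $J$ so that

$$\partial_\sigma B_0(\tau,\tau)>0>\partial_\sigma B_1(\tau,\tau),\qquad\partial_\sigma^2B_j(\tau,\sigma)<0\qquad(\tau,\sigma\in J). \tag{27}$$

Let $\theta_0(\tau),\theta_1(\tau)$ be the positive numbers with sum $1$ for which $\sum_j\theta_j(\tau)\,\partial_\sigma B_j(\tau,\tau)=0$. They are continuous in $\tau$. In (17), take $l=(j,k)$ and

$$r_{\tau,l}=\big(\theta_j(\tau)/4\big)^2\rho_{\tau jk}.$$

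Then $\zeta_\tau=\sum_j\theta_j\eta_{\tau j}$. By (23) and (27), there are constants $c,C>0$ such that on $J\times J$

$$|\zeta_\tau-1|\le C|\sigma-\tau|,\qquad 1-C(\sigma-\tau)^2\le\mathsf M[\zeta_\tau]\le1-c(\sigma-\tau)^2. \tag{28}$$

It remains to check that the conditional means differ. From (12), $\partial_\sigma T_\sigma\rho=-(v_\rho T_\sigma\rho)'$, where the prime denotes the derivative in $y$. Integration by parts gives

$$\partial_\sigma\Big\langle\sqrt{T_\sigma p\,T_\sigma\rho}\Big\rangle=\frac14\Big\langle\sqrt{T_\sigma p\,T_\sigma\rho}\,\Big(\log\frac{T_\sigma\rho}{T_\sigma p}\Big)'(v_p-v_\rho)\Big\rangle. \tag{29}$$

If $e_\tau$ vanished identically at $\sigma=\tau$, then (29) would give $\partial_\sigma B_0(\tau,\tau)=0$, contrary to (27). By continuity and compactness, $\mathsf M[e_\tau]$ is bounded away from zero near the diagonal of $J\times J$, and $e_\tau$ is bounded above.

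Nothing so far depends on $n$. Now let $\tau$ range over a grid in $J$ with spacing $n^{-1/2}$. For every $\sigma\in J$, the sum in (19) is at most $\sum_\tau e^{-cn(\sigma-\tau)^2}$, which is bounded uniformly in $n$ and $\sigma$. For large $n$, the grid point nearest to $\sigma$ satisfies (20) with a fixed $K$. Lemmas 3 and 4 yield

$$C_n\ge\frac{c_Kn}{32}\int_J\frac{\mathrm d\sigma}{\sigma}. \tag{30}$$

□

*Proof (Lemma 1):* Let $t$ be large and suppose that $\delta=\mathsf P[t\le-N\le3t/2]>0$. Let $P$ be uniform on $[0,1]$, let $U$ be uniform on $[3,7]$, and put $Q=(\delta/8)P+(1-\delta/8)U$. Then $D(P\|Q)=\log(8/\delta)$.

Take $3/t\le\sigma\le4/t$ and $y\in[0,1]$. The output density at $y$ is at most $1$ under $P$ and at least $\delta/4$ under $U$. Under $Q$, the component $U$ therefore has posterior probability at least $1/2$, so

$$\mathsf E_Q[X\,|\,Y=y]-\mathsf E_P[X\,|\,Y=y]\ge1.$$

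For large $t$, the event $Y\in[0,1]$ has probability at least $1/2$ under $P$. Hence

$$C_1\log\frac8\delta\ge A(P\|Q)\ge\frac14\Big(\frac{t^2}9-\frac{t^2}{16}\Big). \tag{31}$$

Reflecting the priors gives the same bound for the other tail. Summing over a geometric sequence of values of $t$ shows that $\mathsf E[e^{aN^2}]<\infty$ for some $a>0$.

Consequently, $\varphi$ is entire and $|\varphi(z)|\le Ce^{C|z|^2}$. As in Cramér's argument [11], if $\varphi$ had no zeros, Hadamard's factorization would make it the exponential of a polynomial of degree at most two. The noise would then be Gaussian. □

*Proof (Lemma 2):* First allow a complex frequency. For $u(x)=e^{\mathrm izx}$, the second moment of (13) at input $x=0$ is

$$U_z(\sigma)=\mathsf E\big[|g_\sigma(\sigma N)|^2\big]=\frac{\varphi(\sigma(z-\bar z))}{|\varphi(\sigma z)|^2}. \tag{32}$$

The numerator is positive. Let $z_0\neq0$ be a zero of $\varphi$ of order $k$, and put $z=z_0(1+\delta(a+\mathrm i))$ with $a$ real. As $\delta\downarrow0$,

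$$\delta^{2k}U_z(1+\delta t)\to c\,\big((t+a)^2+1\big)^{-k},\qquad c>0, \tag{33}$$

together with its first two derivatives at $t=0$. For small $a\ne0$, the limit has a negative second derivative there, and its first derivative has the sign of $-a$. We thus obtain two points $z$, with $\varphi(z)\ne0$, for which the functions $U_z$ have the signs in (14).

To pass to real frequencies, consider

$$\Phi(z)=\Big(\partial_\sigma^m\frac{e^{\mathrm i\sigma zN}}{\varphi(\sigma z)}\Big|_{\sigma=1}\Big)_{m=0,1,2}. \tag{34}$$

This is a holomorphic map from the connected open set $\{\varphi\ne0\}$ into the Hilbert space of triples of square-integrable functions of $N$. By the identity theorem, a vector orthogonal to $\Phi(s)$ for every rational $s$ in that set is orthogonal to every $\Phi(z)$. So each $\Phi(z)$ is a limit of finite sums $\sum_sa_s\Phi(s)$ with rational $s$.

If such a sum is $(\xi_0,\xi_1,\xi_2)$, the first two derivatives of $\mathsf E[|g_\sigma(\sigma N)|^2]$ at $\sigma=1$ are

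$$2\operatorname{Re}\mathsf E[\xi_1\bar\xi_0]\qquad\text{and}\qquad2\mathsf E[|\xi_1|^2]+2\operatorname{Re}\mathsf E[\xi_2\bar\xi_0].$$

Both are continuous in the triple, so the strict signs survive a close enough approximation. This gives $u_0$ and $u_1$.

Finally, $V_j(\sigma)$ is the average of $\mathsf E[|g_{j,\sigma}(x+\sigma N)|^2]$ against $p(x)$. Take for $p$ a Fejér kernel of high degree, with the common period of $u_0$ and $u_1$, mixed with a small multiple of the constant $1$. Then $p$ approximates a point mass at $0$, and the signs are preserved. □

*Proof (Lemma 3):* We first turn weights into priors. Let $F_1,F_2$ be weights of mean one. Let $P,Q$ have densities proportional to them on a cube whose side consists of $k$ periods. Then $D(P\|Q)=\langle F_1\log(F_1/F_2)\rangle$.

Fix $\sigma$ and let $k\to\infty$. The points of the cube at distance at least $\sqrt k$ from its boundary fill a fraction of it tending to one. On those points, restricting the weights to the cube changes the expectations in (12) by $o(1)$, uniformly. By Fatou's lemma, for every interval $J\subseteq(0,\infty)$,

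$$\liminf_{k\to\infty}\int_J\mathsf E\big[\|v_P-v_Q\|^2\big]\frac{\mathrm d\sigma}\sigma\ge\int_J\big\langle T_\sigma F_1\,\|v_{F_1}-v_{F_2}\|^2\big\rangle\frac{\mathrm d\sigma}\sigma. \tag{35}$$

Given any weight $R$, put $\mu=\langle R\rangle$ and choose

$$F_1=\frac{2F+R}{2+\mu},\qquad F_2=\frac{F+R}{1+\mu}. \tag{36}$$

These are mixtures of the same two components. By data processing, their relative entropy is at most that between the Bernoulli distributions with parameters $2/(2+\mu)$ and $1/(1+\mu)$. The chi-square bound on the latter is $\mu/(2+\mu)^2\le1/(2+\mu)$.

With $\lambda=T_\sigma R/T_\sigma F$, we have

$$T_\sigma F_1=\frac{2+\lambda}{2+\mu}\,T_\sigma F,\qquad v_{F_2}-v_{F_1}=\frac{\lambda\,(v_R-v_F)}{(2+\lambda)(1+\lambda)}. \tag{37}$$

Since $(2+\lambda)(1+\lambda)^2\le8e^\lambda$, it follows that

$$C_n\ge\frac18\int_0^\infty\big\langle T_\sigma F\;e^{-\lambda}\|\lambda(v_R-v_F)\|^2\big\rangle\frac{\mathrm d\sigma}\sigma. \tag{38}$$

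Now choose $R=\sum_aS_aR_a$ at random, where the $S_a$ are independent positive stable variables with $\mathsf E[e^{-tS_a}]=e^{-\sqrt t}$. Such coefficients are borrowed from Ruelle's form of the random energy model [12]; for other uses of random energy models in mismatched estimation, see [13].

Fix $\sigma$ and $y$, and write $\xi_a=z_a^2S_a$ and $d_a=v_{R_a}-v_F$. Then

$$\lambda=\sum_a\xi_a,\qquad\lambda(v_R-v_F)=\sum_a\xi_ad_a,\qquad\mathsf E[e^{-t\xi_a}]=e^{-z_a\sqrt t}.$$

Under the probability measure tilted by $e^{-\lambda}$, the $\xi_a$ are independent, with means $z_a/2$ and variances $z_a/4$. Therefore

$$\mathsf E\Big[e^{-\lambda}\Big\|\sum_a\xi_ad_a\Big\|^2\Big]=\frac14e^{-\sum_az_a}\Big(\Big\|\sum_az_ad_a\Big\|^2+\sum_az_a\|d_a\|^2\Big). \tag{39}$$

Averaging (38) over the $S_a$ gives (16). □

*Proof (Lemma 4):* Let $y_1,\dots,y_n$ be i.i.d. on a period, with expectations given by $\mathsf M$, and put $Z_\tau=\prod_i\zeta_\tau(y_i)$. The $i$th component of $v_{R_a}$ is $v_{r_{\tau,l_i}}(y_i)$. Summing over $l_1,\dots,l_n$ in (15) gives

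$$\Psi(\sigma)=\mathsf E\Big[e^{-\sum_\tau Z_\tau}\sum_\tau Z_\tau\sum_ie_\tau(y_i)\Big]. \tag{40}$$

Let $\tau_*$ satisfy (20). Each of the following events fails with probability at most $1/4$, the first by Markov's inequality and the others by Chebyshev's:

$$\sum_\tau Z_\tau\le4K,\qquad\sum_i\big(\zeta_{\tau_*}(y_i)-1\big)\ge-3K,\qquad\sum_ie_{\tau_*}(y_i)\ge\frac n{2K}. \tag{41}$$

Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, the second event implies $Z_{\tau_*}\ge e^{-3K-K^2}$. Hence $\Psi(\sigma)\ge n\,e^{-7K-K^2}/(8K)$. □

## IV. Bounded Interference

By Cramér's theorem [11], a nonconstant bounded $W$ cannot be completed to a Gaussian by adding independent noise. Theorem 2 rests on the fact that this can be done with a very small probability of failure. We may assume $b>0$. Let $w$ be the distribution of $W$, and let $\phi_s$ be the $\mathcal N(0,s^2)$ density.

*Lemma 5:* For an integer $m\ge1$, let $s=32bm^{3/2}$. There is a function $\kappa\ge0$ with $w*\kappa\le\phi_s$ and $\int\kappa\ge1-3e^{-m/2}$.

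*Proof (Theorem 2):* It suffices to treat finitely supported $P\ll Q$. Indeed, apply to both priors a sequence of finite quantizers converging pointwise to the identity. Relative entropy does not increase. The noise density $f$ is positive, and $f(z)$ and $zf(z)$ are bounded and continuous. So the output densities and the functions $v_P,v_Q$ converge pointwise, and Fatou's lemma applies to (11).

For finitely supported priors, the output densities $f_P,f_Q$ are smooth with Gaussian tails, and $\log(f_P/f_Q)$ grows at most linearly. This justifies the differentiation and integration by parts below.

Write $N=G+W$ for the vectors, and let $\Delta_U=\mathsf E_P[U|Y]-\mathsf E_Q[U|Y]$. Put $d_N(\sigma)=D(f_P\|f_Q)$, and let $d_G(\sigma)$ be the output relative entropy with noise $\sigma G$ alone. Both lie in $[0,D(P\|Q)]$.

We have $\partial_\sigma f_P=-\nabla\cdot(f_Pv_P)$ and $\sigma\nabla\log f_P=-\mathsf E_P[G|Y]$, and likewise for $Q$. The usual calculation (cf. [9]) gives

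$$-\sigma d_N'(\sigma)=\mathsf E[\Delta_N\cdot\Delta_G]\ge\tfrac12\mathsf E[\|\Delta_N\|^2]-\tfrac12\mathsf E[\|\Delta_W\|^2] \tag{42}$$

where we used $\Delta_G=\Delta_N-\Delta_W$. Integrating,

$$A(P\|Q)\le2D(P\|Q)+\int_0^\infty\mathsf E[\|\Delta_W\|^2]\frac{\mathrm d\sigma}\sigma. \tag{43}$$

The relative entropy between the two joint distributions of $(W,Y)$ is $d_G(\sigma)$. Since $\|W\|^2\le nb^2$, Pinsker's inequality and the chain rule give

$$\mathsf E[\|\Delta_W\|^2]\le2nb^2\,D(P_{W|Y}\|Q_{W|Y}|P_Y)=2nb^2\big(d_G(\sigma)-d_N(\sigma)\big). \tag{44}$$

Take $m=\lceil2\log6n\rceil$ in Lemma 5, so that $(\int\kappa)^n\ge1/2$. Then $\mathcal N(0,s^2I)$ is an equal mixture of two distributions, one of which is that of $W$ plus an independent vector. Add $G$, scale by $\sigma$, and put $L=\sqrt{1+s^2}$. Convexity and data processing yield

$$d_G(L\sigma)\le\tfrac12d_N(\sigma)+\tfrac12d_G(\sigma). \tag{45}$$

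Because $d_G$ is nonincreasing,

$$\int_0^\infty(d_G-d_N)\frac{\mathrm d\sigma}\sigma\le2\int_0^\infty\big(d_G(\sigma)-d_G(L\sigma)\big)\frac{\mathrm d\sigma}\sigma\le2D(P\|Q)\log L. \tag{46}$$

Combining (43), (44), and (46) gives (7). □

*Proof (Lemma 5):* Let $\mathsf LF=F-w*F$. Repeated use of the mean value theorem gives

$$|\mathsf L^jF(x)|\le b^j\sup_{|t|\le jb}|F^{(j)}(x+t)|.$$

The Hermite polynomials satisfy $|\mathrm{He}_j(u)|=|\mathsf E[(u+\mathrm iG)^j]|\le(|u|+\sqrt j)^j$.

Put $\ell=s\sqrt m$. For $|x|\le2\ell$ and $|t|\le mb$, we have $|x+t|/s\le3\sqrt m$ and $\phi_s(x+t)\le2\phi_s(x)$. Consequently, for $1\le j\le m$ and $|x|\le2\ell$,

$$|\mathsf L^j\phi_s(x)|\le2\Big(\frac{4b\sqrt m}s\Big)^j\phi_s(x)\le4^{-j}\phi_s(x). \tag{47}$$

On $[-2\ell,2\ell]$, the function $\kappa_0=\sum_{j=0}^{m-1}\mathsf L^j\phi_s$ is therefore positive, and $w*\kappa_0=\phi_s-\mathsf L^m\phi_s$ lies between $(1-4^{-m})\phi_s$ and $(1+4^{-m})\phi_s$.

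Let $\kappa=\kappa_0/(1+4^{-m})$ on $|x|\le\ell+b$, and $\kappa=0$ elsewhere. Since $\ell+3b\le2\ell$, we have $w*\kappa\le\phi_s$ everywhere. The truncation does not affect $w*\kappa$ on $[-\ell,\ell]$, so

$$\int\kappa\ge\frac{1-4^{-m}}{1+4^{-m}}\,\mathsf P[|G|\le\sqrt m]\ge1-3e^{-m/2}. \tag{48}$$

□

## V. Real Zeros

A real zero of $\varphi$ makes one input frequency invisible at the output, a familiar difficulty in deconvolution [14]. That frequency moves with the SNR. We give $Q$ one component for each frequency in a fine grid, so that at every SNR in a band some component is nearly invisible.

*Proof (Theorem 3):* We may assume $\mathsf E[N]=0$. For part a), fix $\Lambda>1$ so that $\omega_0$ is the only zero of $\varphi$ in $[\omega_0/\Lambda^2,\omega_0\Lambda]$. For part b), take $\Lambda=(\log n)^{1/4}$. With $m=\lceil\sqrt n\rceil$, put

$$p=1,\qquad r_j(x)=1+\tfrac12\cos\omega_jx,\qquad\omega_j=\omega_0(1-1/m)^j,\qquad0\le j\le\lceil m\log\Lambda\rceil. \tag{49}$$

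These weights have a common period. Use them in (17), with $j$ in the role of $\tau$ and a single value of $l$.

Write $t_j=\sigma\omega_j$. Then $v_p=0$, and $\zeta_j^2-1$ is a sinusoid of amplitude $|\varphi(t_j)|/2$. The numerator of $v_{r_j}$ is a sinusoid of amplitude $|\varphi'(t_j)|/2$. Using $1-\mathsf M[\zeta_j]=\frac12\mathsf M[(\zeta_j-1)^2]$, we get

$$|\zeta_j-1|\le|\varphi(t_j)|,\qquad\frac{|\varphi(t_j)|^2}{80}\le1-\mathsf M[\zeta_j]\le\frac{|\varphi(t_j)|^2}{16}, \tag{50}$$

$$e_j\le\operatorname{var}(N_1),\qquad\mathsf M[e_j]\ge\frac{|\varphi'(t_j)|^2}{18}. \tag{51}$$

For each $\sigma\in[1,\Lambda]$, some $t_j$ is within $\omega_0/m$ of $\omega_0$. This verifies (20) with a fixed $K$ for large $n$.

The sum in (19) is at most $\sum_je^{-n|\varphi(t_j)|^2/80}$. In a small fixed neighborhood of a simple zero, $|\varphi|$ is comparable to the distance from the zero, and the spacing of the $t_j$ is of order $n^{-1/2}$. Each such neighborhood contributes $O(1)$. By the choice of $\Lambda$, all the other $t_j$ satisfy $|\varphi(t_j)|\ge n^{-1/4}$ for large $n$, and together they contribute $o(1)$.

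Lemma 4 now gives $\Psi(\sigma)\ge cn$ on $[1,\Lambda]$, with $c$ independent of $n$. Part b) follows from Lemma 3.

For part a), again let $R=\sum_jS_jR_j$, but use

$$F_1=1,\qquad F_2=\frac{1+R}{1+\langle R\rangle} \tag{52}$$

in (35). Then $D(P\|Q)\le\log(1+\langle R\rangle)$ and $v_{F_2}-v_{F_1}=\lambda v_R/(1+\lambda)$.

Let $\mathcal A$ be the right side of (35) for $J=[1,\Lambda]$. Since $(1+\lambda)^2\le8e^\lambda$, (39) gives $\mathsf E[\mathcal A]\ge c'n$ for some $c'>0$. Also, $v_R$ is a convex combination of the $v_{R_j}$, so (51) gives $\mathcal A\le n\operatorname{var}(N_1)\log\Lambda$. Hence $\mathcal A\ge c'n/2$ with probability bounded away from zero.

The number $M$ of frequencies is $O(\sqrt n)$, and $\langle R\rangle=\sum_jS_j$ has the distribution of $M^2S_0$. For a large enough constant $C$, some realization therefore has both $\mathcal A\ge c'n/2$ and $\langle R\rangle\le Cn$. A sufficiently large cube gives (8), with $\gamma_1=\Lambda^{-2}$ and $\gamma_2=1$. □

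## VI. Entropy

Theorem 4 is a short consequence of the derivative formula in [7].

*Proof (Theorem 4):* Let $f$ be the density of $N_1$ and let $\psi=-f'/f$, acting componentwise on vectors. Differentiation gives

$$\psi'(z)=1-\operatorname{var}(W\,|\,N_1=z)\in[1-b^2,1]. \tag{53}$$

Put $Y=\alpha X+N$, and let $(X',N')$ be a conditionally independent copy of $(X,N)$ given $Y$. Differentiating the output entropy, as in [7], and using $\mathsf E[X\cdot\psi(N)]=0$, we obtain

$$\frac{\mathrm d}{\mathrm d\alpha}I(X;Y)=\mathsf E\big[X\cdot\mathsf E[\psi(N)|Y]\big]=\frac12\mathsf E\big[(X-X')\cdot(\psi(N')-\psi(N))\big]. \tag{54}$$

Now $N'-N=\alpha(X-X')$ and $\mathsf E[\|X-X'\|^2]=2\,\mathsf{mmse}(\alpha^2)$. By (53), the derivative lies between $(1-b^2)\alpha\,\mathsf{mmse}(\alpha^2)$ and $\alpha\,\mathsf{mmse}(\alpha^2)$. Integrating over $\alpha\in(0,\infty)$ gives (10). □

The comparison of (54) with (42) explains the contrast. In (54), two posterior samples are compared, and the monotonicity of $\psi$ controls their inner product. In (42), two posterior means are compared, and monotonicity gives no such control.

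## VII. Conclusion

For additive i.i.d. noise of finite variance, the worst-case integrated cost of mismatch per nat of relative entropy is:

- independent of the dimension, if the noise is Gaussian;
- infinite or at least of order $n$, otherwise;
- at most of order $n\log\log n$ for Gaussian noise plus independent bounded interference, with that order attained by (9).

Thus (3) characterizes Gaussian noise even after it is weakened to an upper bound with a factor $o(n)$.

Three questions remain open here. We have not determined whether the factor $\log\log n$ is present for every nonconstant bounded interference. We have not determined how large the ratio in (5) can be, in the absence of simple real zeros, when $D(P\|Q)\ge1$ is imposed. Nor have we studied the reverse inequality, in which the integrated excess error would bound relative entropy.
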